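# The Label Cost of Domain Adaptation to Admixed Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

The DORM framework of Zhan et al. (2024) transfers genetic risk scores to people of mixed ancestry by treating the target as an approximate mixture of source populations. An admixed genome, however, is a mosaic of tracts from several sources. We ask how many labels from the unadmixed sources are worth one label from such a target. We use the standard linkage model of admixture, with known covariate laws and binary loci that are independent within each source. The outcome model is shared by all populations and has interactions of a fixed order $k$. Let $J$ be the number of contributing ancestries, $D$ their total divergence and $B$ the effective number of tracts. Under nondegeneracy conditions, and for $B$ above a constant, the minimax exchange rate for the best linear score on a fixed number of markers is of order

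$$\Lambda_k=\frac{D^k}{\min\{B^uD^v:\ u,v\in\mathbb Z_{\ge0},\ 2u+Jv\ge k\}}.$$

For odd $k$, the lower bound assumes that the score contains an ancestry-informative marker. Signed polynomial weights attain this rate. In contrast, all nonnegative weights that balance pairwise interactions, including the population weights of DORM, have second moment exponential in $D$. For two sources we also find the exact order under posterior drift of any given interaction order. The main tool is a sharp comparison of polynomial norms under a mixture of product laws and under its recombined descendant.

## 1 Introduction

Biobanks contain many labeled participants from a few ancestry groups, and few participants of mixed ancestry. Zhan et al. (2024) proposed DORM to carry a linear risk score from the former to the latter. Its working assumption is *joint mixing*: the target law is close to a mixture $\sum_l\rho_l\mathbb P^{(l)}$ of the source laws. DORM fits $\rho$ from covariates and weights residuals from source $l$ by $\eta_lw_l$, where

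$$\eta_l=\frac{\rho_l\,d\mathbb P_X^{(l)}}{\sum_{l'}\rho_{l'}\,d\mathbb P_X^{(l')}},\qquad w_l=\frac{d\mathbb P^{(0)}_X}{d\mathbb P^{(l)}_X}.$$

An adversarial step then protects against changes in $Y\mid X$. The accompanying theory assumes that each $w_l$ is bounded.

Joint mixing describes a cohort in which each person comes from one source. The admixed people who motivate the method inherit different parts of their genome from different sources. When there are many loci, a typical target genome is very unlikely under every source. Zhan et al. list failure of the covariate mixture among their open directions. We study the failure that recombination causes, and ask:

> How many labels from the unadmixed sources are worth one label from their admixed descendants?

One line of work controls transfer through overlap. Mansour et al. (2009) use the Rényi divergence from the target to the source mixtures. Ma et al. (2023) assume a bounded or square-integrable density ratio, and Zamolodtchikov (2026) measures the target mass in regions of low source density. In our setting, overlap is exponentially small in the divergence between the sources. For well-specified parametric models, the risk can instead be expressed through the source and target information matrices (Ge et al., 2024). This leaves the task of comparing those matrices, whose dimension here is of order $p^k$ for $p$ loci.

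A second line of work uses the function class to extrapolate. Dong and Ma (2023) treat additive models. The closest work is that of Kalavasis et al. (2024), who prove transfer inequalities for low-degree polynomials. For translated Gaussian laws their constant is polynomial in the distance. Their Boolean inequality concerns a uniform law restricted to a subset, and requires small influences. For one product source, a cost of order $D^k$ is also familiar from low-degree likelihood ratios (Kunisky et al., 2019). To our knowledge, no earlier result determines the gain from pooling several distant sources, or its dependence on recombination.

Our covariate model comes from Pritchard et al. (2000) and Falush et al. (2003). Our outcome model is motivated by evidence that causal effects are similar across local ancestries (Hou et al., 2023), and that interactions contribute to differences between populations (Patel et al., 2022). Classical line-cross theory writes the mean of a hybrid population as a polynomial in its ancestry coefficients (Lynch, 1991), and fits that polynomial using phenotyped hybrids. We quantify the cost of doing without them.

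### 1.1 Our results and contributions

All results concern the model of Section 2, with the interaction order and the number of sources fixed. The lower bounds need the nondegeneracy conditions of Section 4 and a number of tracts above a constant.

First, we prove a sharp transfer inequality (Theorem 1). Among polynomials of degree $k$, the largest ratio of the target second moment to the pooled source second moment is of order $\Lambda_k$. For a single source it is of order $D^k$. The ratio is not monotone in the amount of recombination. It is bounded under joint mixing, is of order $D^k$ for a large constant number of tracts, and falls to $D^{k-\lceil k/J\rceil}$ once $B\ge D$. In this worst-case sense, recent admixture is harder than old admixture.

Second, we obtain the minimax risk for the coefficient that DORM targets (Theorem 2). With $n$ labels per source, $n_\dagger$ target labels and a fixed number of markers in the score, it is of order

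$$\frac1{1+n_\dagger+n/\Lambda_k}.$$

For odd $k$, the lower bound requires an ancestry-informative marker. The estimator uses signed weights and does not fit the interaction coefficients. Nonnegative weights that balance pairwise interactions have exponentially large second moment (Proposition 1).

Finally, we allow posterior drift between two sources (Theorem 3). If their outcome models may differ in interactions of order at most $h$, the cost of estimating each DORM source coefficient is of order $\max\{\Lambda_k,D^{\lfloor(k+h+1)/2\rfloor}\}$.

## 2 Admixed Targets: Definition and Identification

### 2.1 Source and target populations

A haploid genome is a vector $X\in\{0,1\}^p$. For $\pi\in[0,1]^p$, let $\mathbb P_\pi$ be the product Bernoulli law with mean $\pi$. Source $l\in[L]$ has covariate law $\mathbb P_{\pi_l}$. The target descends from the first $J$ sources, where $2\le J\le L$, with proportions $\alpha=(\alpha_1,\dots,\alpha_J)$. We set $\alpha_l=0$ for $l>J$. A target genome is generated in three steps.

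1. Independently for each $j<p$, a breakpoint falls between loci $j$ and $j+1$ with probability $\theta_j\in[0,1]$.
2. Each resulting tract receives an independent ancestry with law $\alpha$. Let $Z_j$ be the ancestry at locus $j$.
3. Given $Z$, we draw $X\sim\mathbb P_{\pi^Z}$, where $\pi^Z_j=\pi_{Z_j,j}$.

The choice $\theta_j\equiv0$ gives a mixture of the sources. The choice $\theta_j\equiv1$ gives unlinked loci. In the linkage model, $\theta_j$ increases with the time since admixture.

Let $K_{ij}$ be the probability that loci $i$ and $j$ share a tract. Define

$$\delta_j=\max_{l,l'}|\pi_{lj}-\pi_{l'j}|,\qquad D=\sum_j\delta_j^2,\qquad d=\max_i\sum_jK_{ij}\delta_j^2,\qquad B=\frac Dd .$$

Thus $d$ is the largest expected divergence carried by the tract of a given locus, and $B\ge1$ is an effective number of tracts. If the tracts are fixed and carry equal divergence, $B$ is their number.

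Put $\bar\pi=\sum_l\alpha_l\pi_l$, $\xi=\pi^Z-\bar\pi$ and $V=\mathbb E\,\xi\xi^\top$. Then $\mathbb E\xi=0$ and $|\xi_j|\le\delta_j$. Off the diagonal, $V$ is the target covariance of $X$, that is, the linkage disequilibrium created by admixture.

### 2.2 Outcome model and target coefficient

Let $\mathcal F_k$ be the multilinear polynomials of degree at most $k$, where $k\ge1$. We identify a function on $\{0,1\}^p$ with its multilinear extension to $\mathbb R^p$. Write $\mathbb E_l$ for expectation in population $l$, with $l=0$ for the target. Except in Theorem 3, all populations satisfy

$$Y=f(X)+\varepsilon,\qquad f\in\mathcal H_k:=\{f\in\mathcal F_k:\ \mathbb E_lf^2\le1\text{ for }l=0,\dots,L\},$$

where $\varepsilon\sim N(0,1)$ is independent of $X$.

The score uses a vector $A\in\mathbb R^q$ consisting of the constant $1$ and $q-1$ distinct coordinates of $X$. The other loci are the auxiliary covariates $W$ of DORM. The law of $Y\mid A$ generally differs across populations, while that of $Y\mid A,W$ does not. We estimate

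$$\beta^*=\Sigma^{-1}\mathbb E_0[Af(X)],\qquad\Sigma=\mathbb E_0AA^\top .$$

The loss is $\|\beta-\beta^*\|_\Sigma^2=(\beta-\beta^*)^\top\Sigma(\beta-\beta^*)$, which is the loss in explained variance on the target. In this model, the source coefficients $\bar\beta_l$ and the mixture coefficient $\bar\beta_{\rm mix}$ of DORM all equal $\beta^*$. Hence so does the population DORM coefficient, for every size of its uncertainty set.

We observe $n\ge1$ labeled samples from each source and $n_\dagger\ge0$ from the target, all independent. The covariate laws are known. This idealizes the case of abundant unlabeled data, and Remark 2 allows estimated allele frequencies.

### 2.3 Identification in the simplest case

Take $L=J=k=2$. Since $\mathbb E_0f=\mathbb Ef(\bar\pi+\xi)$, expanding the quadratic $f$ gives

$$\mathbb E_0f=\sum_{l=1}^2\alpha_l\mathbb E_lf+\frac{\alpha_1\alpha_2}2\big\langle\nabla f(\pi_1)-\nabla f(\pi_2),\,\pi_2-\pi_1\big\rangle+\frac12\big\langle\nabla^2f,V\big\rangle .$$

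Joint mixing with weights $\alpha$ keeps only the first term. The second term uses the additive effects within each source, along a direction of squared length $D$. The third uses the pairwise effects, along a matrix of squared Frobenius norm at most $D^2/B$. This suggests a cost of order $D+D^2/B$, which is the order of $\Lambda_2$.

## 3 Estimation Procedure

Define the pooled inner product and the transfer constant by

$$\langle f,g\rangle_{\rm mix}=\frac1L\sum_{l=1}^L\mathbb E_l[fg],\qquad \tau_k=\sup_{0\ne f\in\mathcal F_k}\frac{\mathbb E_0f^2}{\|f\|_{\rm mix}^2}.$$

Let $\omega=(\omega_1,\dots,\omega_q)^\top$, with each $\omega_a\in\mathcal F_k$, solve

$$\langle\omega_a,g\rangle_{\rm mix}=\mathbb E_0[A_ag]\qquad\text{for all }g\in\mathcal F_k. \tag{1}$$

This is a nonsingular linear system of size $O(p^k)$ that involves no outcomes. The estimator is

$$\widehat\beta=\Sigma^{-1}\frac1{Ln}\sum_{l=1}^L\sum_{i=1}^n\omega(X_i^{(l)})\,Y_i^{(l)}. \tag{2}$$

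By (1), it is unbiased for $\beta^*$.

The weights are a Riesz representer, a standard device (Hirshberg and Wager, 2021; Chernozhukov et al., 2022). Negative weights are also a familiar means of extrapolation (Ben-Michael et al., 2021). The new part is the determination of their size.

## 4 Theoretical Justification

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $k$, $L$, $q$ and the constant $\kappa\in(0,1/2)$ below. The constants $c$ and $B_0$ depend on the same quantities. None depends on $p$, $D$, $B$ or the sample sizes. Recall that

$$\Lambda_k=\frac{D^k}{\min\{B^uD^v:\ u,v\in\mathbb Z_{\ge0},\ 2u+Jv\ge k\}},$$

and put $\psi(k)=k-\lceil k/J\rceil$.

**Assumption 1.** All $\pi_{lj}$ lie in $[\kappa,1-\kappa]$, and $D\ge1$.

**Assumption 2.**

(i) $\alpha_l\ge\kappa$ for $l\le J$.

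(ii) $\|\sum_lc_l\pi_l\|^2\ge\kappa D\sum_lc_l^2$ whenever $\sum_lc_l=0$.

(iii) If $B<D$, the loci can be divided into at most $B/\kappa$ intervals, each of which contains no breakpoint with probability at least $\kappa$.

**Assumption 3.** If $k$ is odd and $B<D$, then $A$ contains a marker $X_i$ with $\sum_jV_{ij}^2\ge\kappa d$.

The upper bounds use only Assumption 1, which asks for overlap one locus at a time. Assumption 2(ii) says that no source is close to an affine combination of the others. Assumption 2(iii) says that divergence is spread evenly over the tracts. It holds for fixed tracts of equal divergence. For suitable $\kappa$, it also holds when $\theta_j\equiv g/p$ with $1\le g\le p/2$ and $\max_j\delta_j^2=O(D/p)$. In that case one takes intervals of $\lceil p/g\rceil$ loci, and $B\asymp g$.

Assumption 3 asks for one marker that is informative about local ancestry. In the last example, every marker qualifies if $L=2$ and the $\delta_j$ are bounded below. Some such condition is needed: if $k=1$ and $A=1$, then $\beta^*=\sum_l\alpha_l\mathbb E_lY$ has bounded cost.

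We first examine nonnegative weights.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $\min(B,D)\ge B_0$. Let $\varphi_1,\dots,\varphi_L\ge0$ satisfy $\sum_l\mathbb E_l[\varphi_lg]=\mathbb E_0g$ for all $g\in\mathcal F_2$. Then*

$$\sum_l\mathbb E_l\varphi_l^2\ge\frac1{8L}\exp(\kappa^3D/2).$$

The weights $\varphi_l=\eta_lw_l$ satisfy the hypothesis for every $\rho$. Suppose the augmented estimator $\widehat\beta_{\rm mix}$ of DORM is given the exact nuisance functions and covariate laws. The first coordinate of $\Sigma(\widehat\beta_{\rm mix}-\beta^*)$ then has variance $n^{-1}\sum_l\mathbb E_l\varphi_l^2$. Its risk is therefore at least $e^{\kappa^3D/2}/(8Ln)$.

The polynomial bound rests on two lemmas. The first moves from the sources to their average.

**Lemma 1.** *Let $g$ be a polynomial on $\mathbb R^p$ of degree at most $t$. For every $y$ in the convex hull of $\pi_1,\dots,\pi_J$,*

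$$|g(y)|\le\max_{l\le J}\sum_{r=0}^{\psi(t)}\frac{D^{r/2}}{r!}\|\nabla^rg(\pi_l)\|.$$

The second controls the fluctuation of local ancestry around that average.

**Lemma 2.** *For every $r\le k$, every tensor $a\in(\mathbb R^p)^{\otimes r}$ and every $p\times p$ matrix $M$,*

$$\mathbb E\langle a,\xi^{\otimes r}\rangle^2\lesssim\frac{D^r}{B^{\lceil r/2\rceil}}\|a\|^2,\qquad\operatorname{Var}(\xi^\top M\xi)\lesssim d^2\|M\|^2 .$$

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) We have $\tau_k\lesssim\Lambda_k$.*

*(b) If Assumption 2 holds and $B\ge B_0$, then $\tau_k\asymp\Lambda_k$.*

*(c) If Assumption 2 holds, then $\sup_{0\ne f\in\mathcal F_k}\mathbb E_0f^2/\mathbb E_lf^2\asymp D^k$ for each source $l$.*

The denominator of $\Lambda_k$ is therefore the gain from pooling. Its two factors correspond to two ways in which an outcome model can be nearly invisible in every source. A product of $J$ estimated ancestry proportions uses degree $J$ and has transfer ratio $D^J/D$. A quadratic statistic that detects admixture linkage disequilibrium uses degree two and has ratio $D^2/B$. The worst case divides the degree $k$ between these two kinds of factor.

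The first cases are shown below, with $b=\min(B,D)$.

| Order $k$ | One source | Pooled, $J=2$ | Pooled, $J=3$ |
|---|---|---|---|
| 1 | $D$ | $D/b$ | $D/b$ |
| 2 | $D^2$ | $D^2/b$ | $D^2/b$ |
| 3 | $D^3$ | $D^3/b^2$ | $D^3/\min(B^2,D)$ |
| 4 | $D^4$ | $D^4/b^2$ | $D^4/b^2$ |

Under Assumption 2(ii), sources that contribute no ancestry do not change the order. A lower bound on $B$ is needed in (b), since $\tau_k\le L$ when there are no breakpoints.

**Remark 1.** Part (a) is uniform in $\alpha$. By averaging, it also holds when ancestry proportions vary between individuals. It covers diploid genotypes formed from two independent haplotypes, by concatenating them with $\theta_j=1$ at the junction.

**Theorem 2.** *Under Assumption 1, the estimator (2) satisfies*

$$\sup_{f\in\mathcal H_k}\mathbb E\|\widehat\beta-\beta^*\|_\Sigma^2\lesssim\frac{\Lambda_k}n.$$

*If Assumptions 2 and 3 also hold and $B\ge B_0$, then*

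$$\inf_{\widetilde\beta}\sup_{f\in\mathcal H_k}\mathbb E\|\widetilde\beta-\beta^*\|_\Sigma^2\asymp\frac1{1+n_\dagger+n/\Lambda_k},$$

*where the infimum is over all estimators.*

No condition relates $n$ to $p^k$. The score can thus be estimable when the outcome model itself is not.

**Remark 2.** Suppose $\omega$ and $\Sigma$ are computed from the true $\alpha$ and $\theta$, and from frequencies $\widetilde\pi_l\in[\kappa,1-\kappa]^p$ that are independent of the labeled data. Let $\varrho^2=\sum_j\max_l(\widetilde\pi_{lj}-\pi_{lj})^2$. If $\varrho\le1$, the conditional risk of (2) is $\lesssim\Lambda_k(n^{-1}+\varrho^2)$. Clipped sample frequencies from $N$ unlabeled genomes per source have $\mathbb E\varrho^2\lesssim p/N$.

**Remark 3.** Theorem 2 concerns the whole score, including its intercept. Single slopes can be cheaper. For unlinked loci, under the same assumptions, the minimax formula holds for the coefficient of any one marker with $D^{\psi(k-1)}$ in place of $\Lambda_k=D^{\psi(k)}$.

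We now allow posterior drift. Let $L=J=2$ and $n_\dagger=0$, and let $Y=m_l(X)+\varepsilon$ in source $l$. For $0\le h\le k$, let $\mathcal H_{k,h}$ consist of the pairs $m_1,m_2\in\mathcal F_k$ such that $m_1-m_2$ has degree at most $h$, and $\mathbb E_lm_l^2\le1$ and $\mathbb E_0m_l^2\le1$ for $l=1,2$. The DORM source coefficients are $\bar\beta_l=\Sigma^{-1}\mathbb E_0[Am_l]$.

**Theorem 3.** *Let $L=J=2$. Suppose Assumptions 1–3 hold and $B\ge B_0$. Then, for $l=1,2$,*

$$\inf_{\widetilde\beta}\sup_{\mathcal H_{k,h}}\mathbb E\|\widetilde\beta-\bar\beta_l\|_\Sigma^2\asymp\min\Big\{1,\ \frac{\max\{\Lambda_k,\,D^{\lfloor(k+h+1)/2\rfloor}\}}n\Big\}.$$

*The upper bound needs only Assumption 1.*

Drift does not change the order as long as $D^{\lfloor(k+h+1)/2\rfloor}\le\Lambda_k$. It removes the whole gain from pooling once $h\ge k-1$. For an additive trait, unknown source-specific intercepts already raise the cost from $\max(1,D/B)$ to $D$.

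## 5 Discussion

In this model, the failure of joint mixing under admixture does not prevent transfer. It makes weighting by density ratios exponentially costly, but a finite interaction order restores a polynomial cost. Theorems 1–3 give the order of that cost. They are worst-case statements, and a particular trait may be much easier.

Several restrictions remain. We assumed that loci are independent within sources and that all causal loci are observed. The lower bounds are for haploid genomes, and we did not track how the constants or $B_0$ grow with $k$. We also treated the ancestry proportions and breakpoint rates as known. Two natural next questions are the sharp cost of posterior drift with three or more ancestries, and the value of labels from a cohort that is admixed in different proportions from the target.

## Appendix: Proofs

### A.1 Preliminaries

Write $\|f\|_\pi$ for the norm in $L^2(\mathbb P_\pi)$. A multilinear $f$ has the expansion $f(x)=\sum_S\partial_Sf(\pi)\prod_{j\in S}(x_j-\pi_j)$, whose terms are orthogonal under $\mathbb P_\pi$. Hence its mean is $f(\pi)$, and for $\pi\in[\kappa,1-\kappa]^p$ and $f\in\mathcal F_k$,

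$$\|f\|_\pi^2=\sum_S\{\partial_Sf(\pi)\}^2\prod_{j\in S}\pi_j(1-\pi_j)\asymp\sum_{t=0}^k\|\nabla^tf(\pi)\|^2. \tag{3}$$

We use hypercontractivity in the following form (O'Donnell, 2014, Theorem 10.21). If $\pi\in[\kappa,1-\kappa]^p$, $g$ has degree at most $t$ and $s>2$, then

$$\|g\|_{L^s(\mathbb P_\pi)}\le\big(\sqrt{s-1}\,\kappa^{1/s-1/2}\big)^t\|g\|_\pi.$$

By Hölder's inequality, a bounded number of factors of bounded degree therefore satisfy

$$\Big\|\prod_ig_i\Big\|_\pi\lesssim\prod_i\|g_i\|_\pi. \tag{4}$$

Products are reduced to multilinear form on the cube, which does not raise their degree.

The eigenvalues of $\Sigma$ are $\asymp1$. To see this, condition on $Z$ and apply (3) to affine functions of the $q-1$ markers.

For $0\le r\le k$, define

$$\lambda_r=\frac{D^{r+\psi(k-r)}}{B^{\lceil r/2\rceil}}=\frac{D^k}{B^{\lceil r/2\rceil}D^{\lceil(k-r)/J\rceil}}=d^{\lceil r/2\rceil}D^{\lfloor r/2\rfloor+\psi(k-r)}. \tag{5}$$

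The pair $(\lceil r/2\rceil,\lceil(k-r)/J\rceil)$ is feasible in the definition of $\Lambda_k$. Any feasible $(u,v)$ is coordinatewise at least the pair given by $r=\min(2u,k)$. Since $B,D\ge1$,

$$\Lambda_k=\max_{0\le r\le k}\lambda_r,\qquad1\le\Lambda_k\le D^k.$$

If $r<k$ is odd, then $\lambda_r\le\lambda_{r+1}$. So the maximum is attained at an even $r$ or at $r=k$. Also $J\ge2$ gives $\lfloor r/2\rfloor+\psi(k-r)\le\psi(k)$, and hence

$$\lambda_r\le d^{\lceil r/2\rceil}\lambda_0. \tag{6}$$

### A.2 Proof of Lemma 1

The case $t=0$ is trivial. For $t\ge1$ we use the polar form of $g$ (Ramshaw, 1989). This is the unique symmetric function $G(y_1,\dots,y_t)$ that is affine in each argument and satisfies $G(y,\dots,y)=g(y)$. The argument is the one that relates Bernstein coefficients to derivatives at a vertex (Lai and Schumaker, 2007).

For any base point $z$,

$$G(y_1,\dots,y_t)=\sum_{I\subseteq[t]}\frac{(t-|I|)!}{t!}\Big\langle\nabla^{|I|}g(z),\bigotimes_{i\in I}(y_i-z)\Big\rangle. \tag{7}$$

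Indeed, the right side is symmetric and affine in each argument, and it reduces to Taylor's formula on the diagonal.

If $y$ is a convex combination of $\pi_1,\dots,\pi_J$, then $g(y)$ is a convex combination of the values $G(\pi_{l_1},\dots,\pi_{l_t})$ with all $l_i\le J$. In each such list, some label $l$ occurs at least $\lceil t/J\rceil$ times. Take $z=\pi_l$ in (7). At most $\psi(t)$ of the differences are nonzero, and each has norm at most $\sqrt D$. There are at most $\binom tr$ sets of size $r$, so the Cauchy–Schwarz inequality gives the bound. ∎

### A.3 Proof of Lemma 2

For a list $\mathbf j$ of loci, write $\delta_{\mathbf j}=\prod_i\delta_{j_i}$. Let $K(\mathbf j)$ be the probability that all its loci lie in one tract. This is the product of $K_{ij}$ over consecutive pairs in sorted order. Bound it by the sum of such products over all orderings, and sum out the indices from the two ends of each chain toward $j_1$. For every fixed $j_1$, this gives

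$$\sum_{j_2,\dots,j_t}K(j_1,\dots,j_t)\,\delta_{j_2}^2\cdots\delta_{j_t}^2\le t!\,d^{t-1}. \tag{8}$$

*Step 1: a bound for one partition.* Let $\mathcal P$ be a partition of $[2r]$ without singletons. Put $K_{\mathcal P}(\mathbf j)=\prod_{I\in\mathcal P}K(\mathbf j_I)$, and split $\mathbf j=(\mathbf i,\mathbf i')$ into two lists of length $r$. Let $s$ and $s'$ count the blocks that lie wholly in the first half and wholly in the second half. Both are at most $\lfloor r/2\rfloor$.

Fix $\mathbf i$ and sum $\delta_{\mathbf i'}^2K_{\mathcal P}$ over $\mathbf i'$. The sum factors over blocks. Consider a block with $t$ members in the second half.

- If $t=0$, its factor is at most $1$.
- If it meets both halves, keep one member from the first half and drop the others. By (8), its factor is $\lesssim d^t$.
- If it lies in the second half, (8) shows that its factor is $\lesssim Dd^{t-1}=Bd^t$.

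The sum is thus $\lesssim d^rB^{s'}$. The symmetric bound holds with $s$. By the Cauchy–Schwarz inequality,

$$\sum_{\mathbf i,\mathbf i'}|a_{\mathbf i}a_{\mathbf i'}|\delta_{\mathbf i}\delta_{\mathbf i'}K_{\mathcal P}\le\Big(\sum a_{\mathbf i}^2\delta_{\mathbf i'}^2K_{\mathcal P}\Big)^{1/2}\Big(\sum a_{\mathbf i'}^2\delta_{\mathbf i}^2K_{\mathcal P}\Big)^{1/2}\lesssim d^rB^{(s+s')/2}\|a\|^2. \tag{9}$$

*Step 2: moments.* Condition on the breakpoints. The mean of $\prod_{i\le2r}\xi_{j_i}$ vanishes if some tract contains exactly one entry of $\mathbf j$, counted with multiplicity. Otherwise it is at most $\delta_{\mathbf j}$ in absolute value.

In the second case, the sorted list splits into consecutive groups of size at least two, each lying in one tract. For a fixed such grouping, these events involve disjoint sets of gaps between loci, so they are independent. A union bound gives

$$\Big|\mathbb E\prod_{i\le2r}\xi_{j_i}\Big|\le\delta_{\mathbf j}\sum_{\mathcal P}K_{\mathcal P}(\mathbf j),$$

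where the sum is over partitions without singletons. Expand the square and apply (9). Since $d^rB^{\lfloor r/2\rfloor}=D^r/B^{\lceil r/2\rceil}$, the first claim follows.

*Step 3: the variance.* Sort $\mathbf j=(j_1,j_2,j_3,j_4)$ as $i_1\le i_2\le i_3\le i_4$. Only two tract patterns contribute to the fourth moment. All four loci share a tract with probability $K(\mathbf j)$. The first two and the last two lie in two distinct tracts with probability $K_{i_1i_2}K_{i_3i_4}-K(\mathbf j)$. Therefore

$$\big|\mathbb E[\xi_{j_1}\xi_{j_2}\xi_{j_3}\xi_{j_4}]-V_{i_1i_2}V_{i_3i_4}\big|\le2\delta_{\mathbf j}K(\mathbf j).$$

If the sorted pairing is $\{j_1,j_2\},\{j_3,j_4\}$, the left side is the absolute covariance of $\xi_{j_1}\xi_{j_2}$ and $\xi_{j_3}\xi_{j_4}$. Otherwise, the intervals spanned by these two pairs cover $[i_1,i_4]$, so $K_{j_1j_2}K_{j_3j_4}\le K(\mathbf j)$. Using $|V_{ij}|\le K_{ij}\delta_i\delta_j$, we obtain in both cases

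$$|\operatorname{Cov}(\xi_{j_1}\xi_{j_2},\xi_{j_3}\xi_{j_4})|\le\delta_{\mathbf j}\{K_{j_1j_3}K_{j_2j_4}+K_{j_1j_4}K_{j_2j_3}+3K(\mathbf j)\}.$$

Each term on the right corresponds to a partition with $s=s'=0$. Apply (9) with $r=2$ and $a=M$. ∎

### A.4 Proof of Theorem 1(a)

Apply Lemma 1 to each entry of $\nabla^tf$, which has degree at most $k-t$. Square, sum over the entries and use (3). This gives

$$\|\nabla^tf(\bar\pi)\|^2\lesssim D^{\psi(k-t)}\|f\|_{\rm mix}^2. \tag{10}$$

Conditioning on $Z$ and using (3) again gives $\mathbb E_0f^2\lesssim\sum_t\mathbb E\|\nabla^tf(\bar\pi+\xi)\|^2$. Expand each entry in its finite Taylor series at $\bar\pi$, and apply Lemma 2 to each term. We obtain

$$\mathbb E_0f^2\lesssim\sum_{t+r\le k}\frac{D^r}{B^{\lceil r/2\rceil}}\|\nabla^{t+r}f(\bar\pi)\|^2. \tag{11}$$

Since $\psi$ is nondecreasing, (10) bounds the $(t,r)$ term by a constant times $\lambda_r\|f\|_{\rm mix}^2$. ∎

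### A.5 Extremal polynomials

Assumptions 1 and 2 hold throughout this subsection. Let $\mathcal S$ be the span of the differences $\pi_l-\pi_{l'}$, and let $\Pi$ be the orthogonal projection onto $\mathcal S^\perp$. For every vector $x$,

$$x^\top Vx\le\sum_{i,j}K_{ij}\delta_i\delta_j|x_ix_j|\le\sum_{i,j}K_{ij}x_i^2\delta_j^2\le d\|x\|^2.$$

Thus $\|V\|_{\rm op}\le d$. Also $\operatorname{tr}V\le D$, so $\|V\|^2\le Dd$.

In the target, write $X-\bar\pi=\xi+R$. Given $Z$, the coordinates of $R$ are independent, centered and bounded by one. In particular, $V\preceq\operatorname{Cov}_0(X)\preceq(d+1)I$.

**Global ancestry factors.** Let $T_l(x)$ be the $l$th barycentric coordinate of the orthogonal projection of $x$ onto the affine hull of $\pi_1,\dots,\pi_L$. By Assumption 2(ii), this affine function is well defined and $\|\nabla T_l\|^2\le1/(\kappa D)$. Hence

$$\big\|T_l-\mathbf 1\{l=l'\}\big\|_{\pi_{l'}}^2\lesssim\frac1D,\qquad\mathbb E_0(T_l-\alpha_l)^2\lesssim\frac1B+\frac1D. \tag{12}$$

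The next two constructions are used only when $d>1$ and $B$ is large.

**A quadratic factor.** We have $V_{ij}=K_{ij}G_{ij}$, where $G=\sum_l\alpha_l(\pi_l-\bar\pi)(\pi_l-\bar\pi)^\top$. The matrix $G$ has rank at most $J$, and $\operatorname{tr}G\ge\alpha_1\alpha_2\|\pi_1-\pi_2\|^2\gtrsim D$. Let $G_I$ be its principal submatrices on the intervals of Assumption 2(iii). Then

$$\|V\|^2\ge\kappa^2\sum_I\|G_I\|^2\ge\frac{\kappa^2}J\sum_I(\operatorname{tr}G_I)^2\gtrsim\frac{D^2}B=Dd.$$

Put $M=\Pi V\Pi$ and $\mu=\|M\|^2$. Since $\dim\mathcal S<L$, we have $\mu\ge\|V\|^2-2Ld^2$. So $\mu\asymp Dd$ for large $B$. Moreover $M\succeq0$, $\operatorname{tr}M\le D$ and $\operatorname{tr}(MV)=\mu$. Define

$$Q(x)=\frac1\mu\Big\{(x-\bar\pi)^\top M(x-\bar\pi)-\sum_{l=1}^L\zeta_lT_l(x)\Big\},\qquad\zeta_l=\sum_jM_{jj}\pi_{lj}(1-\pi_{lj})\in[0,D].$$

This is a single-genome relative of the weighted linkage disequilibrium statistics used to date admixture (Loh et al., 2013).

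Since $M(\pi_l-\bar\pi)=0$, the quadratic form equals $(X-\pi_l)^\top M(X-\pi_l)$. In source $l$, it therefore has mean $\zeta_l$ and variance $\lesssim\mu$. Together with (12), this gives

$$\|Q\|_{\pi_l}^2\lesssim\frac{\mu+D}{\mu^2}\lesssim\frac B{D^2}. \tag{13}$$

In the target,

$$\mu Q=\xi^\top M\xi+2\xi^\top MR+R^\top MR-\sum_l\zeta_lT_l.$$

The first term has mean $\mu$, and variance $\lesssim d^2\mu$ by Lemma 2. The second has second moment at most $4\operatorname{tr}(MVM)\le4d\mu$. The last two have first absolute moments $\lesssim D$. Hence

$$\mathbb E_0|Q-1|\lesssim B^{-1/2}+D^{-1/2}+d^{-1}. \tag{14}$$

**A local linear factor.** For a unit vector $\phi\in\mathcal S^\perp$, put $U(x)=\phi^\top(x-\bar\pi)/\sqrt d$. Then

$$\|U\|_{\pi_l}^2\le B/D,\qquad\mathbb E_0U^4\lesssim1. \tag{15}$$

The second bound follows from Lemma 2, applied to the matrix $\phi\phi^\top$, and from $\mathbb E(\phi^\top R)^4\le3$. We use two choices of $\phi$.

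The first is a top eigenvector of $M$. Then $\mathbb E_0U^2\ge\|M\|_{\rm op}/d\ge\mu/(d\operatorname{tr}M)\gtrsim1$. By (15) and Hölder's inequality,

$$\mathbb E_0|U|\gtrsim1. \tag{16}$$

The second uses a marker $i$ as in Assumption 3. Let $V_i$ be the $i$th column of $V$. By Assumption 2(ii), a unit vector $x\in\mathcal S$ has $|x_j|\lesssim\delta_j/\sqrt D$ for all $j$. Hence $|x^\top V_i|\lesssim d/\sqrt D$, and $\|(I-\Pi)V_i\|^2\lesssim d/B$. For large $B$, it follows that $\|\Pi V_i\|^2\ge\kappa d/2$. With $\phi=\Pi V_i/\|\Pi V_i\|$,

$$\mathbb E_0[(X_i-\bar\pi_i)U]=\frac{\|\Pi V_i\|+\phi_i\mathbb ER_i^2}{\sqrt d}\ge\sqrt{\kappa/2}-d^{-1/2}. \tag{17}$$

**Lemma 3.** *Suppose Assumptions 1 and 2 hold and $B\ge B_0$. There is $g\in\mathcal F_k$ with $\|g\|_{\rm mix}^2\le1/\Lambda_k$ and $\mathbb E_0|g|\ge c$. Under Assumption 3, it can be chosen with $\|\mathbb E_0[Ag]\|\ge c$.*

*Proof.* Suppose no such $B_0$ and $c$ exist. Then there is a sequence of models, with the same $k,L,q,\kappa$ and with $B\to\infty$, along which the supremum of the relevant quantity over $\|g\|^2_{\rm mix}\le1/\Lambda_k$ tends to zero. To reach a contradiction, it suffices to find, along a subsequence, functions with $\|g\|^2_{\rm mix}=O(1/\Lambda_k)$ for which that quantity stays away from zero.

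Such functions are bounded in $L^2(\mathbb P_X^{(0)})$ by Theorem 1(a). We will use the fact that an $L^2$-bounded sequence which tends to zero in probability also tends to zero in $L^1$.

Pass to a subsequence on which $J$ is constant and one of the following holds.

- $D$ is bounded. Then $\Lambda_k$ is bounded, and $g=1$ works.
- $D\to\infty$ and $d$ is bounded. Then $\Lambda_k=O(\lambda_0)$ by (6). Set $r=0$.
- $d\to\infty$, and $\Lambda_k=\lambda_r$ for a fixed $r$ that is even or equal to $k$. Here $D\to\infty$, and eventually $B<D$.

Suppose $r$ is even. Choose nonnegative integers $\nu_1,\dots,\nu_J$ with sum $k-r$ and maximum $\lceil(k-r)/J\rceil$, and put

$$g=Q^{r/2}\prod_{l\le J}T_l^{\nu_l},$$

omitting $Q$ when $r=0$. In each source, at least $\psi(k-r)$ of the $T$ factors have squared norm $\lesssim1/D$, and the others have bounded norm. By (4) and (13), $\|g\|_{\rm mix}^2\lesssim1/\lambda_r$.

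By (12) and (14), $g-\prod_l\alpha_l^{\nu_l}$ tends to zero in target probability, and hence in $L^1$. Thus $\liminf\mathbb E_0g\ge\kappa^k$. Since $A$ contains the constant $1$, both claims follow.

Suppose instead that $r=k$ is odd. Put $g=UQ^{(k-1)/2}$. By (4), (13) and (15), $\|g\|_{\rm mix}^2\lesssim1/\lambda_k$. By (14) and (15), $g-U$ tends to zero in target probability, and hence in $L^1$. The first claim follows from (16). The second follows from (17), because $A$ contains both $1$ and $X_i$. ∎

### A.6 Proofs of Theorem 1(b), Theorem 1(c) and Proposition 1

Part (b) follows from part (a), Lemma 3 and $\mathbb E_0g^2\ge(\mathbb E_0|g|)^2$.

For (c), note that $\|\pi^Z-\pi_l\|^2\le D$. Taylor's formula at $\pi_l$ and (3) give $\|f\|_{\pi^Z}^2\lesssim D^k\|f\|_{\pi_l}^2$, and we average over $Z$. Conversely, take $f=T_{l'}^k$ with $l'\le J$ and $l'\ne l$. Then $\mathbb E_lf^2\lesssim D^{-k}$ by (4) and (12). Jensen's inequality gives $\mathbb E_0f^2\ge\alpha_{l'}^{2k}\ge\kappa^{2k}$.

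For Proposition 1, taking $g=1$ shows that $\nu=\sum_l\varphi_l\mathbb P_{\pi_l}$ is a probability measure. Let $E=\{|T_1-\alpha_1|\le\kappa/2\}$. Taking $g=(T_1-\alpha_1)^2$ and using (12) and Markov's inequality gives $\nu(E)\ge1/2$ for large $B_0$.

Since $\kappa\le\alpha_1\le1-\kappa$, on $E$ the value of $T_1$ is at distance at least $\kappa/2$ from both $0$ and $1$. Hoeffding's inequality and $\|\nabla T_1\|^2\le1/(\kappa D)$ give $\mathbb P_{\pi_l}(E)\le2e^{-\kappa^3D/2}$ for every $l$. By the Cauchy–Schwarz inequality,

$$\frac14\le\nu(E)^2\le2Le^{-\kappa^3D/2}\sum_l\mathbb E_l\varphi_l^2.\qquad∎$$

### A.7 Proof of Theorem 2

*Upper bound.* Taking $g=\omega_a$ in (1) gives

$$\|\omega_a\|_{\rm mix}^2\le(\mathbb E_0\omega_a^2)^{1/2}\le\tau_k^{1/2}\|\omega_a\|_{\rm mix}.$$

So $\|\omega_a\|_{\rm mix}^2\le\tau_k\lesssim\Lambda_k$. By (4),

$$\mathbb E_l[\omega_a^2Y^2]=\|\omega_af\|_{\pi_l}^2+\|\omega_a\|_{\pi_l}^2\lesssim\Lambda_k.$$

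Since (2) is unbiased, its risk is $\lesssim\Lambda_k/n$.

The zero estimator has risk at most $\mathbb E_0f^2\le1$. If $n_\dagger\ge1$, the estimator $\Sigma^{-1}n_\dagger^{-1}\sum_iA_iY_i$ based on the target sample has risk $\lesssim1/n_\dagger$. The smallest of these three bounds has the stated order.

*Lower bound.* Take $g$ from Lemma 3. By Theorem 1(a), $\mathbb E_0g^2\lesssim1$. Put $f_\pm=\pm tg$, where $t^2=c'/(1+n_\dagger+n/\Lambda_k)$. For a small constant $c'$, both functions lie in $\mathcal H_k$. The Kullback–Leibler divergence between the two laws of the data is then

$$2t^2\big(Ln\|g\|_{\rm mix}^2+n_\dagger\mathbb E_0g^2\big)\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The two coefficients are at squared $\Sigma$-distance $4t^2\|\Sigma^{-1/2}\mathbb E_0[Ag]\|^2\gtrsim t^2$. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) gives risk $\gtrsim t^2$. ∎

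### A.8 Proof of Theorem 3

By symmetry, take $l=1$. Put $H=\lfloor(k+h+1)/2\rfloor$, and note that $\psi(t)=\lfloor t/2\rfloor$ here.

*Upper bound.* Let $m_1,m_2\in\mathcal F_k$ differ by a polynomial of degree at most $h$, and put $S^2=\|m_1\|_{\pi_1}^2+\|m_2\|_{\pi_2}^2$. For $h<t\le k$, we have $\nabla^tm_1=\nabla^tm_2$. Lemma 1 and (3) give

$$\|\nabla^tm_1(y)\|^2\lesssim D^{\psi(k-t)}S^2$$

for every $y$ on the segment from $\pi_1$ to $\pi_2$.

For $t\le h$, expand $\nabla^tm_1$ along this segment from $\pi_1$, with remainder involving $\nabla^{h+1}m_1$. If $h<k$, then $H=h+1+\psi(k-h-1)$. If $h=k$, then $H=k$ and the remainder vanishes. In both cases,

$$\|\nabla^tm_1(\bar\pi)\|^2\lesssim D^{H-t}S^2.$$

Substituting the two bounds in (11) yields

$$\mathbb E_0m_1^2\lesssim\max(\Lambda_k,D^H)\,S^2. \tag{18}$$

Equip the linear space of such pairs with the inner product $\frac12\sum_l\mathbb E_l[m_lm_l']$. Let $(\omega_{a,1},\omega_{a,2})$ represent the functional $(m_1,m_2)\mapsto\mathbb E_0[A_am_1]$, and use $\omega_{a,l}$ for source $l$ in (2). The estimator is unbiased for $\bar\beta_1$. By (18) and the variance calculation in A.7, its risk is $\lesssim\max(\Lambda_k,D^H)/n$. The zero estimator has risk at most one.

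*Lower bound.* If $\Lambda_k\ge D^H$, apply Theorem 2 to the submodel $m_1=m_2$. So suppose $D^H>\Lambda_k$. We may take $h<k$, because $h=k$ and $h=k-1$ give the same $H$.

Let $s=H-h-1$. Define a univariate polynomial $F$ by

$$F^{(h+1)}(z)=z^s(1-z)^s,\qquad F(0)=F'(0)=\dots=F^{(h)}(0)=0.$$

Its degree is $h+1+2s\le k$, and it is positive and increasing on $(0,1]$. Let $F_1$ be its Taylor polynomial of degree $h$ at $1$. Then $z^H$ divides $F$, and $(1-z)^H$ divides $F-F_1$. Put

$$g_1=F(T_2),\qquad g_2=F(T_2)-F_1(T_2).$$

Their difference has degree at most $h$. By (4) and (12), $\|g_l\|_{\pi_l}^2\lesssim D^{-H}$. By (18) and its symmetric version, $\mathbb E_0g_l^2\lesssim1$.

As $\min(B,D)\to\infty$, (12) shows that $g_1-F(\alpha_2)$ tends to zero in target probability, and hence in $L^1$. So $\mathbb E_0g_1\ge F(\kappa)/2$ once $B$ and $D$ exceed a constant. If $D$ is below that constant, use $g_1=g_2=1$ instead. The two-point argument of A.7, applied to $\pm t(g_1,g_2)$ with $t^2=c'/(1+n/D^H)$, completes the proof. ∎

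### A.9 Proofs of Remarks 2 and 3

*Remark 2.* The proof of Theorem 1(a) uses only that $\delta_j$ is an upper bound on the frequency differences at locus $j$. It therefore applies to the fitted model with $\delta_j+2\max_l|\widetilde\pi_{lj}-\pi_{lj}|$ in place of $\delta_j$. This replaces $D$ by at most $10D$, and $d$ by at most $10\max(d,1)$. By (5) and the inequality preceding (6), the fitted transfer constant is $\lesssim\Lambda_k$.

Let $\pi,\pi'\in[\kappa,1-\kappa]^p$ with $\|\pi-\pi'\|\le\varrho\le1$. For $g\in\mathcal F_{2k}$, Taylor's formula and (3) give

$$\|g\|_{\pi'}\asymp\|g\|_\pi,\qquad|g(\pi')-g(\pi)|\lesssim\varrho\|g\|_\pi.$$

Apply these in each source to the fitted weight $\widetilde\omega_a$ and to $\widetilde\omega_af$. Apply them in the target, conditionally on $Z$, to $A_af$ and $A_aA_{a'}$. The weighted average in (2) then has variance $\lesssim\Lambda_k/n$, and its mean is within a constant times $\varrho\Lambda_k^{1/2}$ of $\mathbb E_0[Af]$. Also $\|\widetilde\Sigma-\Sigma\|\lesssim\varrho$, and both matrices have eigenvalues $\asymp1$. The claim follows.

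*Remark 3.* For unlinked loci, the target covariate law is $\mathbb P_{\bar\pi}$, and the coefficient of $X_i$ is $\partial_if(\bar\pi)$. By (10), this functional has squared norm $\lesssim D^{\psi(k-1)}$. Its Riesz representer gives the upper bound as in A.7.

For the lower bound, use $(X_i-\bar\pi_i)g$, where $g$ is the function from the proof of Lemma 3 for degree $k-1$ and $r=0$. Take $g=1$ if $k=1$ or $D$ is bounded. The squared pooled norm of this product is $\lesssim D^{-\psi(k-1)}$, and its target norm is bounded. Its coefficient on $X_i$ is $\mathbb E_0[(X_i-\bar\pi_i)^2g]/\operatorname{Var}_0(X_i)$. This stays away from zero, because $g$ is close in $L^1$ to a constant that is at least $\kappa^k$. The two-point argument of A.7 applies. ∎
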